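# Spurious Gyroscope Bias Information in Equivariant Filters for Inertial Navigation Systems with Constant Biases

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Equivariant Filter (EqF) on the tangent group $\mathbf{SE}_2(3)\ltimes\mathfrak{se}_2(3)$ is a leading design for inertial navigation with biased sensors. In this paper, we ask whether it learns a constant bias. We consider the continuous-time filter with extended pose measurements, constant gains, no process noise on the biases, bounded motion, and small bounded noise drawn independently at a high sampling rate. While the estimation error is small, the information reported on the gyroscope bias is comparable to the elapsed time plus the inertia tensor of a path traced by the filter's own corrections. This path diffuses. On almost every run in which the error stays small, the reported covariance decays as $t^{-2+o(1)}$ and, for almost every bias, the estimate converges to a wrong value. For a vehicle at rest and a small initial error, such runs have probability close to one. In the same test, with diagonal gains and symmetric noise, the imperfect Invariant Extended Kalman Filter finds the true gyroscope bias with probability close to one. With the usual curvature correction, the EqF remains overconfident on runs in which the error stays small. Within a one-parameter family of corrections, only the one with twice the usual weight restores the rate $1/t$.

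## I. Introduction

Geometric filters are now standard tools in inertial navigation. The Invariant Extended Kalman Filter (IEKF) [1] places the navigation states on $\mathbf{SE}_2(3)$, and its "imperfect" version [2], [3] appends the sensor biases as Euclidean states. Fornasier, Ng, Mahony and Weiss [4] brought the biases into the symmetry and derived an Equivariant Filter (EqF) on the tangent group. They proved local exponential stability for noise-free signals and reported improved bias estimates. Later comparisons found this geometry to be the most consistent of those tested [5], [6]. Current versions add a curvature correction, or reset, to the covariance [7], [8].

Two failures of EKF-like observers are well understood. They can gain spurious information along *unobservable* directions [9], [10], and they can give biased parameter estimates because their averaged update vanishes at the wrong point [11]. The work closest to this paper is that of Tian, He and Hao [9]. They showed that one EqF can be run in the coordinates of another by transforming the covariance after each correction, and they used this to treat unobservable directions. To our knowledge, the accumulated effect of these transformations on an *observable* parameter has not been studied.

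In this paper, we ask whether the EqF of [4] learns the biases when they are constant, as in the model from which it was derived, and the filter is tuned accordingly. We assume bounded motion, constant gains and small bounded sampled noise (Section III). There are four contributions.

- First, while the error is small, the reported gyroscope bias information is comparable to the elapsed time plus the inertia tensor of the accumulated corrections (Theorem 4.3).
- Second, if the error stays small, the reported covariance almost surely decays as $t^{-2+o(1)}$, and for almost every bias the estimate has a wrong limit (Theorem 6.1).
- Third, for a vehicle at rest and a small initial error, the error does stay small with high probability. With diagonal gains and symmetric noise, the imperfect IEKF converges to the true gyroscope bias with high probability on the same data (Theorem 6.2).
- Fourth, in a one-parameter family of curvature corrections that contains the usual one, exactly one member keeps the rate $1/t$ on runs where the error stays small (Theorem 7.1).

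The proofs are collected in the Supplementary Material. They draw on Friedland's decomposition [12], the determinant bound of Lai and Wei [13], averaging by a Poisson equation [14], Le Cam's argument against superefficiency [15], and a shift argument of Mermin–Wagner type [16]. Diffusion in Euclidean group extensions is known from other settings [17].

## II. Preliminaries

We write elements of $\mathfrak{se}_2(3)\cong\mathbb R^9$ as $\theta=(\theta_\omega,\theta_\nu,\theta_a)$, and set $\theta_\ell=(\theta_\nu,\theta_a)$. The same subscripts label matrix blocks. An element of $\mathbf{SE}_2(3)$ is a pair $H=(U,h)$ with $U\in\mathbf{SO}(3)$ and $h=(h_\nu,h_a)\in\mathbb R^6$. Rotations, and cross products with a vector of $\mathbb R^3$, act on both halves of $\mathbb R^6$. Thus
$$
\mathrm{Ad}_H\theta=(U\theta_\omega,\;U\theta_\ell+h\times U\theta_\omega),\qquad
\mathrm{ad}_\delta\theta=(\delta_\omega\times\theta_\omega,\;\delta_\omega\times\theta_\ell+\delta_\ell\times\theta_\omega).\tag{1}
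$$

The letters $c,C$ denote positive constants that may change from line to line. For symmetric matrices, $X\asymp X'$ means $cX'\preceq X\preceq CX'$.

## III. Biased Inertial Navigation System

### A. System and Measurements

Let $T$ be the extended pose, $v$ its velocity component, and $g$ the gravity vector, directed along the third axis. The system and its measurements are
$$
\dot T=Tu^\wedge+f(T)^\wedge T,\qquad f(T)=(0,v,g),\qquad w=u+b+\eta,\qquad Y=T\exp(\mu^\wedge).
$$
The bias $b$ is constant, and the virtual components $u_\nu,b_\nu,\eta_\nu$ vanish. The following assumptions hold throughout.

- **(A1)** The functions $T(t)$ and $u(t)$ are deterministic and bounded.
- **(A2)** On $[t_k,t_{k+1})$, where $t_k=kt_1$, the noise $(\eta_\omega,\eta_a,\mu)\in\mathbb R^{15}$ has a constant value $\zeta_k$. The vectors $\zeta_k/\sigma$ are independent with density $\varphi^2$. Here $\varphi\ge0$ is $C^1$, is supported in the unit ball, and satisfies $\varphi(0)>0$.
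- **(A3)** The sampling period $t_1$ is fixed and sufficiently small, depending on (A1) and the filter parameters.

We write $\mathcal F_k$ for the $\sigma$-field generated by $\zeta_0,\dots,\zeta_{k-1}$. An index $k$ on a function of time denotes its value at $t_k$.

### B. Filter Equations

Fix positive definite matrices $P,Q\in\mathbb R^{9\times9}$ and $\Sigma(0)\in\mathbb R^{18\times18}$. Put $S=Q^{-1}$, $\mathbf C=[\,I\;\;0\,]$, $B=\mathrm{Ad}_{\hat T}$ and $\Upsilon x=(0,x_a,g\times x_\omega)$. For $\lambda\in\mathbb R$, consider
$$
\begin{aligned}
&z=\log(Y\hat T^{-1})^\vee,\qquad (\Delta,\Gamma)=\Sigma\mathbf C^\top Sz,\\
&\dot{\hat T}=\hat T(w-\hat b)^\wedge+(f(\hat T)+\Delta)^\wedge\hat T,\qquad \dot{\hat b}=B^{-1}\Gamma,\\
&\dot\Sigma=\mathbf A\Sigma+\Sigma\mathbf A^\top+\mathrm{diag}(P,0)-\Sigma\mathbf C^\top S\mathbf C\Sigma,\\
&\mathbf A=\begin{bmatrix}\Upsilon&-I\\0&\mathrm{ad}_{B(w-\hat b)+f(\hat T)}\end{bmatrix}
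+\lambda\begin{bmatrix}\mathrm{ad}_\Delta&0\\ \mathrm{ad}_\Gamma&\mathrm{ad}_\Delta\end{bmatrix}.
\end{aligned}\tag{2}
$$

For $\lambda=0$ this is the filter of [4], written in the variables $\hat T=\hat A$ and $\hat b=-\mathrm{Ad}_{\hat A^{-1}}\hat a$. The bias block of the state gain is zero because the biases are constant. The value $\lambda=\tfrac12$ gives the continuous-time form of the usual reset [6]–[8]. Multiplying $P$, $Q$ and $\Sigma(0)$ by $\sigma^2$ leaves the estimates unchanged, so we keep these matrices independent of $\sigma$.

### C. Error Dynamics

Let $x=\log(T\hat T^{-1})^\vee$ and $\beta=b-\hat b$. The log-linear property of the unbiased dynamics [1] gives
$$
\dot x=\Upsilon x-\Big(\int_0^1e^{-s\,\mathrm{ad}_x}ds\Big)^{-1}\big(B(\beta+\eta)+\Delta\big).\tag{3}
$$
Both $B$ and $z$ are smooth functions of $(T,x,\zeta)$. Define the exit time
$$
\tau=\inf\{t:|x(t)|+|\beta(t)|\ge\rho\}.
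$$

All statements below assume $0<\sigma\le\rho\le\rho_0$, where $\rho_0$ is a sufficiently small constant. The constants $\rho_0,c,C$, and those in $O(\cdot)$, do not depend on $\sigma$, $\rho$, $b$ or the initial error. We write $C_\sigma$ and $1/c_\sigma$ for constants bounded by $C\sigma^{-C}$.

## IV. Geometry of the Riccati Equation

### A. Covariance of the Physical Biases

The filter carries the bias error in the form $B\beta$. The covariance that it assigns to $(x,\beta)$ is therefore
$$
\tilde\Sigma=\mathrm{diag}(I,B^{-1})\,\Sigma\,\mathrm{diag}(I,B^{-\top})
=\begin{bmatrix}\Sigma_{11}&L^\top\\L&\Pi\end{bmatrix}.
$$
In these variables $\Delta=\Sigma_{11}Sz$ and $\dot{\hat b}=LSz$. Let $\delta=B^{-1}\Delta$ be the pose correction in the body frame.

**Lemma 4.1.** *The matrix $\tilde\Sigma$ solves the Riccati equation in (2) with $\mathbf A$ replaced by*
$$
\tilde{\mathbf A}=\begin{bmatrix}\Upsilon+\lambda\,\mathrm{ad}_\Delta&-B\\Z&D\end{bmatrix},\qquad
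Z=\lambda\,\mathrm{ad}_{\dot{\hat b}}B^{-1},\qquad D=-\kappa\,\mathrm{ad}_\delta,\qquad\kappa=1-\lambda .
$$

This is a continuous-time instance of the transformation in [9]. The imperfect right-invariant IEKF, run on the same eighteen states, corresponds to the formal choice $\lambda=\kappa=0$. We include that case from now on. The filter of [4] differs from it only through the block $D$.

**Lemma 4.2.** *Let $p=\operatorname{tr}\Pi_{\omega\omega}$, and let $L_\omega$ be the first three rows of $L$. On $[0,\tau)$ one has $|\tilde\Sigma|\le C$, $|\delta|+|\dot{\hat b}|\le C\rho$, and*
$$
\dot p\le-c|L_\omega|^2,\qquad \tfrac{d}{dt}\operatorname{tr}\Pi\le C|\kappa|\sqrt p-c|L|^2.\tag{4}
$$
*In particular, for $2t<\tau$,*
$$
\int_t^{2t}|\dot{\hat b}_\omega|\,ds\le C\sqrt{t\,p(t)}.\tag{5}
$$

### B. The Correction Path

Define the *correction path* $H=(U,h)$ by
$$
\dot H=\kappa H\delta^\wedge,\qquad H(0)=I.
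$$
Let $\bar h_n$ be the mean of $h_0,\dots,h_n$. The inertia tensor $\mathbb I_n$ of these points is given by
$$
e^\top\mathbb I_ne=\sum_{k=0}^n|(h_k-\bar h_n)\times e|^2,\qquad e\in\mathbb R^3.
$$
Let $\iota_n$ be its least eigenvalue, and let $r_n=\max\{|h_k|:k\le n,\ t_k<\tau\}$, with $r_n=0$ if $\tau=0$. Both are nondecreasing in $n$.

**Theorem 4.3.** *Let $\lambda=0$, $t<\tau$ and $t_n\le t<t_{n+1}$. Then*
$$
\Pi_{\omega\omega}(t)^{-1}\;\asymp\;(n+1)I+U(t)^\top\mathbb I_n\,U(t).\tag{6}
$$
*Moreover, $|\Pi(t)|\asymp|\Pi_n|$ and*
$$
\Pi_{\ell\ell}(t)\succeq\frac{cI}{n+1},\qquad
|\Pi(t)|\le\frac{C}{n+1}+\frac{Cr_n^2}{n+1+\iota_n},\qquad
\sum_{k\le n}|\Pi_k|\le C\log(n+2).\tag{7}
$$
*For the imperfect IEKF, $\Pi(t)\asymp(n+1)^{-1}I$.*

*Remark 4.4.* The first term in (6) counts the data, and the second is spurious. By (1), each translational correction shears the bias covariance. The filter behaves as though it had observed the accelerometer and virtual biases at the lever arms $h_k$, and it triangulates the gyroscope bias from them. Its own corrections supply the baseline, even when the vehicle does not move.

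## V. Diffusion of the Correction Path

The corrections are correlated and have a drift, so feedback could in principle keep $h$ bounded. This section shows that it does not.

### A. Frozen System

The *frozen system* is obtained by setting $L=0$. The bias error $\beta$ is then a constant parameter. Writing $N$ for $\Sigma_{11}$, the system consists of (3) with $\Delta=NSz$, the equation for $H$, and
$$
\dot N=(\Upsilon+\lambda\,\mathrm{ad}_\Delta)N+N(\Upsilon+\lambda\,\mathrm{ad}_\Delta)^\top+P-NSN.\tag{8}
$$
For $\lambda=0$, the positive semidefinite solutions of (8) converge exponentially to a matrix $N_\infty\succ0$, and $\Upsilon-K$ is Hurwitz for $K=N_\infty S$. A prime denotes the result of one frozen sampling step, started at $t_k$ with $H=I$ and noise value $\zeta$.

**Lemma 5.1.** *Let $|\beta|\le\rho$ and $|\zeta|\le2\rho$. A ball of radius $O(\rho)$ about $(x,N)=(0,N_\infty)$ lies in a forward invariant set of radius $O(\rho)$. On this set the frozen flow contracts exponentially and is Lipschitz in $\beta$, uniformly in time.*

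*If $\kappa\ne0$, then the map*
$$
\Psi_k:\ \zeta\mapsto(x',\log U',h_a')\in\mathbb R^{15}
$$
*is a uniformly bi-Lipschitz diffeomorphism onto its image, and $\partial_N\Psi_k=O(\rho)$. The law of $\Psi_k(\zeta_k)$ dominates $c$ times the uniform law on a product of three balls of radius $c\sigma$.*

### B. Averaging

Let $\lambda=0$ and $V=L^\top\Pi^{-1}$. We fix $N=N_\infty$ in the frozen system and append the equation $\dot V=(\Upsilon-K)V-B-VD$.

**Lemma 5.2.** *Let $\lambda=0$, and let $\pi$ be an orthogonal representation of $\mathbf{SO}(3)$. Let $\phi(t,x,V,\zeta)$ take values in its space and be uniformly bounded and Lipschitz in $(x,V)$ on bounded sets. Assume one of the following.*

1. *$\kappa=1$ and $\pi$ fixes no nonzero vector. In this case set $\bar\phi=0$.*
2. *$T$ is constant, $\pi$ is trivial and $\phi$ does not depend on $t$. In this case let $\bar\phi(\beta)$ be the limit of $\mathbb E\int_{t_k}^{t_{k+1}}\phi\,dt$ along the frozen system.*

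*Then there are martingale differences $\xi_k$ and adapted vectors $\psi_k$, all bounded by $C_\sigma$, such that the actual filter satisfies*
$$
\int_{t_k}^{t_{k+1}}\pi(U)\phi\,dt=\bar\phi(\beta_k)+\xi_k+\psi_k-\psi_{k+1}+O(C_\sigma\epsilon_k^{3/4})\tag{9}
$$
*for $t_{k+1}<\tau$, where $\epsilon_k=|\Pi_k|+e^{-ck}$.*

**Lemma 5.3.** *For the EqF with $\lambda=0$, and for $0\le m\le n/2$ and $1\le\Lambda\le n^{1/3}$,*
$$
\mathbb P(r_n^2>\Lambda n)\le C_\sigma/\Lambda,\qquad
\mathbb P(t_n<\tau,\ \iota_n<n^2/\Lambda\mid\mathcal F_m)\le C_\sigma/\Lambda.
$$

## VI. Consistency Analysis

**Theorem 6.1.** *Consider the EqF (2) with $\lambda=0$, under (A1)–(A3).*

1. *Almost surely on $\{\tau=\infty\}$, every eigenvalue of $\Pi_{\omega\omega}(t)$ equals $t^{-2+o(1)}$, and $\hat b_\omega$ has finite total variation.*
2. *Fix the motion, the initial estimate and $b_a$. Then, for Lebesgue almost every $b_\omega$,*
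$$
\mathbb P\big(\tau=\infty\ \text{ and }\ \hat b_\omega(t)\to b_\omega\big)=0.
$$

The next result shows that the event $\{\tau=\infty\}$ is typical in a bench test, and that the failure is caused by the block $D$.

**Theorem 6.2.** *Assume (A1)–(A3) with $T\equiv I$. Let $\sigma$ be sufficiently small, $\rho=\sigma^{1/3}$, and $|x(0)|+|\beta(0)|\le\sqrt\sigma$.*

1. *The EqF with $\lambda=0$ has $\tau=\infty$ with probability at least $1-\sigma$.*
2. *Suppose that $P,Q$ are diagonal and that $\varphi$ is even in each coordinate. Then the imperfect IEKF has $\tau=\infty$ and $\hat b_\omega(t)\to b_\omega$ with probability at least $1-\sigma$.*

*Remark 6.3.* These results are compatible with the stability theorem of [4], which concerns noise-free signals and a positive definite gain on all states. They are also compatible with good performance on short runs. Heuristically $h$ has diffusivity of order $\sigma^2$, so the second term of (6) overtakes the first only at times of order $\sigma^{-2}$. We do not prove this time scale.

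## VII. Curvature Correction

The usual reset halves $D$ and introduces the block $Z$. This does not remove the spurious information.

**Theorem 7.1.** *Consider the EqF (2) under (A1)–(A3).*

1. *If $\lambda\ne1$, then almost surely on $\{\tau=\infty\}$ one has $\Pi_{\omega\omega}(t)=O(t^{-16/15})$, with a random constant, and $\hat b_\omega$ has finite total variation.*
2. *If $\lambda=1$, then $\Pi(t)\asymp(1+t)^{-1}I$ for all $t<\tau$.*

**Corollary 7.2.** *Let $\lambda\neq1$, and draw $b_\omega$ from any density, independently of the noise. On $\{\tau=\infty\}$ the normalized error diverges in probability: for every $R$,*
$$
\mathbb P\big(\tau=\infty,\ \beta_\omega(t_n)^\top\Pi_{\omega\omega}(t_n)^{-1}\beta_\omega(t_n)\le R\big)\to0.
$$

*Remark 7.3.* The exponent $16/15$ is not claimed to be sharp. For $\lambda\notin\{0,1\}$ we prove neither a lower bound on $\mathbb P(\tau=\infty)$ nor that the limit is wrong. The conclusion in that case is that the filter either leaves the small-error region or becomes unboundedly overconfident.

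## VIII. Conclusion

The tangent group geometry lets pose corrections shear the bias covariance. When the biases are modeled as constant, these shears accumulate on runs where the error stays small, and the filter gains spurious information about a fully observable parameter. The usual reset does not prevent this. Doubling its weight restores the rate $1/t$ of the reported covariance. The results are asymptotic and concern the continuous-time filter with constant gains. They do not cover discrete-time implementations or positive process noise on the biases.

# Supplementary Material

## Mathematical Preliminaries

Suppose that $b_\omega$ has a density and is independent of the noise, and adjoin it to $\mathcal F_0$. Estimates proved for fixed $b$ then hold conditionally, with the same constants.

For $v\in\mathbb R^3$, let $\Theta_{m,v}$ be the map of the sample space that adds $v$ to $b_\omega$ and subtracts $v$ from the first $m$ samples of $\eta_\omega$. It leaves the data, and hence the filter, unchanged up to time $t_m$.

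Since $\varphi$ is nonnegative, $C^1$ and compactly supported, the translates of $\varphi^2$ are differentiable in quadratic mean. Translation is also continuous in $L^1$, which takes care of the density of $b_\omega$. We use two standard consequences [15, Theorem 7.2 and Example 6.5].

- **(S1)** For fixed $v$, if $\mathbb P(E_m)\to0$, then $\mathbb P(\Theta_{m,v/\sqrt m}^{-1}E_m)\to0$.
- **(S2)** If $v_m=o(m^{-1/2})$, then the total variation distance between $\mathbb P$ and its image under $\Theta_{m,v_m}$ tends to zero.

## Proofs

### A. Proof of Lemma 4.1

With $\mathbf D=\mathrm{diag}(I,B)$ one has $\tilde{\mathbf A}=\mathbf D^{-1}\mathbf A\mathbf D-\mathbf D^{-1}\dot{\mathbf D}$. Substitute
$$
\dot B=\mathrm{ad}_{B(w-\hat b)+f(\hat T)+\Delta}B,\qquad B^{-1}\mathrm{ad}_\theta B=\mathrm{ad}_{B^{-1}\theta}.
$$
The matrices $\mathbf C$ and $\mathrm{diag}(P,0)$ are unchanged by the transformation. ∎

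### B. Proof of Lemma 4.2

Work first on the largest initial part of $[0,\tau)$ on which $|\delta|+|\dot{\hat b}|\le1$. There $\tilde{\mathbf A}$, $B^{-1}$ and $\dot B$ are bounded.

Let $\varepsilon=(q,\theta)$ solve $\dot\varepsilon=\tilde{\mathbf A}\varepsilon+(\upsilon,0)$ on an interval $\mathcal I$ of length $t_1$. We claim that
$$
\sup_{\mathcal I}|\varepsilon|^2\le C\int_{\mathcal I}(|q|^2+|\upsilon|^2).\tag{10}
$$
Let $\theta^0$ be the value of $\theta$ at the left end, and let $\|\cdot\|$ be the $L^2(\mathcal I)$ norm. On an initial subinterval of length $s$, the vector $B\theta$ varies by at most $Cs|\theta^0|+C\|q\|$. Integrate the equation for $q$ against a bump function of mass one supported there, and integrate by parts. For a small fixed $s$ this gives $|\theta^0|\le C(\|q\|+\|\upsilon\|)$. Gronwall's inequality then bounds $\theta$ on $\mathcal I$, and $\sup|q|\le C(\|q\|+\|\dot q\|)$ completes the proof of (10).

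Now choose $\upsilon=P\mathbf C\tilde\Sigma^{-1}\varepsilon$. The Riccati equation gives
$$
\tfrac d{dt}\,\varepsilon^\top\tilde\Sigma^{-1}\varepsilon=q^\top Sq+\upsilon^\top P^{-1}\upsilon.\tag{11}
$$
The terminal value of $\varepsilon$ is arbitrary, so (10) and (11) imply $\tilde\Sigma(t)\preceq CI$ for $t\ge t_1$. For $t\le t_1$ the same bound follows from Gronwall's inequality. Hence $|\delta|+|\dot{\hat b}|\le C|z|\le C\rho<1$, and the bounds extend to all of $[0,\tau)$.

The bias block satisfies
$$
\dot\Pi=D\Pi+\Pi D^\top+ZL^\top+LZ^\top-LSL^\top.\tag{12}
$$
By (1) and $\dot{\hat b}=LSz$, we have $|Z|\le C\rho|L|$, and the first three rows of $Z$ are $O(\rho|L_\omega|)$. The matrix $D$ is block lower triangular with skew-symmetric diagonal blocks, and $|\Pi_{\omega\ell}|\le C\sqrt p$. Taking traces in (12) gives (4). The Cauchy–Schwarz inequality then gives (5). ∎

### C. Proof of Theorem 4.3

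Set $J=\Pi^{-1}$, $V=L^\top J$ and $N=\Sigma_{11}-V\Pi V^\top$. Differentiation shows that $N$ solves (8) with $\lambda=0$, and that
$$
\dot V=(\Upsilon-NS)V-B-VD,\qquad \dot J=-D^\top J-JD+V^\top SV.\tag{13}
$$
Since $N\to N_\infty$ exponentially and $|D|\le C\rho$, the matrix $V$ is bounded.

Fix $\theta\in\mathbb R^9$. Put $\theta(s)=\mathrm{Ad}_{H(s)^{-1}H(t)}\theta$ and $q(s)=V(s)\theta(s)$. Along $s$,
$$
\dot\theta=D\theta,\qquad \dot q=\Upsilon q-B\theta-NSq,\qquad \tfrac{d}{ds}\,\theta^\top J\theta=q^\top Sq.
$$
Apply (10) with $\upsilon=-NSq$, and use the bound on $V$. On each sampling interval, $\int q^\top Sq$ is then comparable to $|\theta(s)|^2$ at either end. Therefore
$$
\theta^\top J(t)\theta\asymp\sum_{k=0}^n|\mathrm{Ad}_{H_k^{-1}H(t)}\theta|^2.\tag{14}
$$
Write $H(t)=(U,h)$ and $\vartheta=U\theta_\omega$. By (1), the $k$th term is $|\vartheta|^2+|U\theta_\ell+(h-h_k)\times\vartheta|^2$. The sum equals
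$$
(n+1)|\vartheta|^2+\vartheta^\top\mathbb I_n\vartheta+(n+1)\,|U\theta_\ell+(h-\bar h_n)\times\vartheta|^2.\tag{15}
$$

Minimizing over $\theta_\ell$ gives the Schur complement $\Pi_{\omega\omega}^{-1}$ on the left of (14), and removes the last term of (15). This proves (6). Taking $\theta_\omega=0$ gives $J_{\ell\ell}\preceq C(n+1)I$, and $\Pi_{\ell\ell}\succeq (J_{\ell\ell})^{-1}$ yields the first bound in (7). The second follows from (15) and $|h-\bar h_n|\le2r_n+C$.

For the third, let $E_k=\mathrm{Ad}_{H_k}^{-1}$ and $G_n=\sum_{k\le n}E_k^\top E_k$. By (14), $|\Pi(t)|\asymp|\Pi_n|\asymp\operatorname{tr}(E_nG_n^{-1}E_n^\top)$. For $n\ge1$,
$$
\operatorname{tr}(E_nG_n^{-1}E_n^\top)=\operatorname{tr}(I-G_n^{-1}G_{n-1})\le\log\det G_n-\log\det G_{n-1}.
$$
The sum telescopes, and $|E_k|\le C(k+1)$. Finally, $H\equiv I$ for the IEKF, so its bound follows from (14). ∎

### D. Proof of Lemma 5.1

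At $(x,N,\beta,\zeta)=(0,N_\infty,0,0)$ the frozen vector field vanishes. Its Jacobian in $(x,N)$ at this point is constant and block triangular. The diagonal blocks are $\Upsilon-K$ and its Lyapunov operator, both Hurwitz. In the stated region the Jacobian changes by $O(\rho)$. A quadratic Lyapunov function gives the invariant set, the contraction and the Lipschitz bound.

Next, linearize one step in $\zeta$ at the same point. Put $e=\mathrm{Ad}_{T_k}^{-1}K\,\mathrm{Ad}_{T_k}\mu$. Then
$$
t_1^{-1}\,\partial_\zeta\Psi_k\,\zeta=\big(-\mathrm{Ad}_{T_k}(\eta+e),\ \kappa e_\omega,\ \kappa e_a\big)+O(t_1|\zeta|).
$$
Since $\eta_\nu=0$, the leading term determines $e$, then $\eta$ and $\mu$, with uniform bounds. This fixes the choice of $t_1$ in (A3).

In the stated region the derivative changes by $O(\rho)$, so $\Psi_k$ is a bi-Lipschitz diffeomorphism onto its image. It vanishes for every $N$ when $x=\beta=\zeta=0$, which gives $\partial_N\Psi_k=O(\rho)$. The last assertion follows by a change of variables, since $\zeta_k$ has density at least $c\sigma^{-15}$ on a ball of radius $c\sigma$. ∎

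### E. Proof of Lemma 5.2

The appended equation for $V$ is linear and exponentially stable, and it does not feed back into $x$ or $H$. The frozen flow of $(x,V)$ therefore contracts on a bounded invariant set that contains the actual values before $\tau$.

Let $\Phi_j$ be the integral of $\pi(U)\phi$ over the frozen step $j$, started with $U=I$. Start the frozen system from $(x,V)$ at time $t_k$, and define
$$
g_{k,j}(x,V,\beta)=\mathbb E\big[\pi(U_k'\cdots U_{j-1}')\Phi_j\big]-\bar\phi(\beta),\qquad j\ge k.
$$
We claim that
$$
|g_{k,j}|\le C(1-c\sigma^2)^{j-k},\qquad \operatorname{Lip}g_{k,j}\le C(1+j-k).\tag{16}
$$
The Lipschitz bound follows from Lemma 5.1. In case 2, contraction and time invariance give both the existence of $\bar\phi$ and the decay.

In case 1, consider the operator $\mathcal L_kF(x)=\mathbb E[\pi(U')F(x')]$ on bounded functions of $x$. Since $\pi$ fixes no nonzero vector, for every unit $e$ the variance of $\pi(U')e$ over a ball of radius $c\sigma$ is at least $c\sigma^2$. The mean of $\pi(U')$ over that ball thus has norm at most $1-c\sigma^2$. Under the product component in Lemma 5.1, $U'$ and $x'$ are independent. Hence $\mathcal L_k$ has supremum norm at most $1-c\sigma^2$.

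Now replace $V$ by zero at step $i=\lfloor(k+j)/2\rfloor$. This changes $\Phi_j$ by $O(e^{-c(j-k)})$. It turns the expectation into $\mathcal L_k\cdots\mathcal L_{i-1}F$ for a bounded function $F$. This proves (16).

Interpolating the two bounds in (16) shows that $g_k=\sum_{j\ge k}g_{k,j}$ is bounded and $\tfrac34$-Hölder, with constants $C_\sigma$. For $t_k<\tau$, take one frozen step from the actual state with the actual noise, and set
$$
\psi_k=\pi(U_k)g_k(x_k,V_k,\beta_k),\qquad
\xi_k=\pi(U_k)\big[\Phi_k+\pi(U')g_{k+1}(x',V',\beta_k)\big]-\bar\phi(\beta_k)-\psi_k.
$$
Set both to zero for $t_k\ge\tau$. The definition of $g_k$ gives $\mathbb E[\xi_k\mid\mathcal F_k]=0$.

During the step, the actual filter has $\Sigma_{11}=N_\infty+O(\epsilon_k)$ and $\dot\beta=O(\epsilon_k)$, and its $V$ obeys (13). The actual and frozen steps therefore differ by $O(\epsilon_k)$. The Hölder bound gives (9). ∎

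### F. Proof of Lemma 5.3

On step $k$ we have $\dot h=U(B^{-1}Kz)_\ell+O(\epsilon_k)$. Apply case 1 of Lemma 5.2 with $\phi=(B^{-1}Kz)_\ell$. By (7) and Hölder's inequality, $\sum_{k<n}\epsilon_k^{3/4}\le Cn^{1/3}$. Hence
$$
h_n=M_n+O(C_\sigma n^{1/3})\quad\text{for }t_n<\tau,\qquad M_n=\sum_{k<n}\xi_k.\tag{17}
$$
Doob's inequality gives $\mathbb E\,r_n^2\le C_\sigma n$, which proves the first bound.

Here $g_k$ does not depend on $V$. Given $\mathcal F_k$, the $a$-component of $U_k^\top\xi_k$ is therefore $h_a'$ plus a function of $(x',U')$. The product component in Lemma 5.1 shows that its conditional covariance is at least $c\sigma^2I$. For $t_k\ge\tau$, redefine $\xi_k$ as a bounded centered function of $\zeta_k$ with the same property.

For a lag $d\le n/4$ and $m\le k\le n-d$, let $X_k=(M_{k+d}-M_k)_a$. Then
$$
\mathbb E[X_kX_k^\top\mid\mathcal F_k]\succeq c_\sigma dI,\qquad \mathbb E[|X_k|^4\mid\mathcal F_k]\le C_\sigma d^2.
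$$
The matrices $X_kX_k^\top-\mathbb E[X_kX_k^\top\mid\mathcal F_k]$ are orthogonal, given $\mathcal F_m$, when their indices differ by at least $d$. Their sum thus has conditional second moment at most $C_\sigma nd^3$. By Chebyshev's inequality, $\sum_kX_kX_k^\top\succeq c_\sigma ndI$ except with conditional probability $C_\sigma d/n$.

Given a unit vector $e$, choose a unit $e'\perp e$. On the event just described, and if $t_n<\tau$, (17) gives
$$
4\,e^\top\mathbb I_ne\ge\sum_k|(h_{k+d}-h_k)_a\cdot e'|^2\ge c_\sigma nd-C_\sigma n^{5/3}.
$$
Since $n^{5/3}\le n^2/\Lambda$, the choice $d=\lceil C_\sigma n/\Lambda\rceil$ with a large constant proves the second bound. If this $d$ exceeds $n/4$, then $\Lambda\le C_\sigma$ and the bound is trivial. ∎

### G. Proof of Theorem 6.1

*Part 1.* Apply Lemma 5.3 with $n=2^j$ and $\Lambda=n^\gamma$, for any small $\gamma>0$. By the Borel–Cantelli lemma and monotonicity, $\iota_n\ge n^{2-o(1)}$ and $r_n^2\le n^{1+o(1)}$ almost surely on $\{\tau=\infty\}$. Also $\mathbb I_n\preceq(n+1)r_n^2I$. The rate follows from (6). Summing (5) over dyadic intervals gives finite variation.

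*Part 2.* Give $b_\omega$ a standard normal law, and let $\mathcal A=\{\tau=\infty,\ \hat b_\omega\to b_\omega\}$. By Fubini's theorem it suffices to exclude $\alpha:=\mathbb P(\mathcal A)>0$.

By (6) and Lemma 5.3, there is a constant $\Lambda$ such that the following hold for all large $m$.

- The event $\mathcal G_m$ that the filter exists on $[0,t_m]$ and $p(t_m)\le\Lambda/m^2$ satisfies $\mathbb P(\mathcal A\cap\mathcal G_m)\ge\alpha/2$.
- With probability at least $\tfrac12$ given $\mathcal F_m$, every $n=2^jm$ with $j\ge1$ and $t_n<\tau$ satisfies $p(t_n)\le\Lambda2^{j/4}/n^2$.

When both events occur and $\tau=\infty$, (5) bounds the variation of $\hat b_\omega$ after $t_m$ by
$$
C\sqrt{\Lambda/m}\,\sum_{j\ge0}2^{-3j/8}=:R/\sqrt m.
$$
Let $\mathcal A_m=\{\mathbb P(\mathcal A\mid\mathcal F_m)>\tfrac12\}$. On $\mathcal A_m$, the second event meets $\mathcal A$ with positive conditional probability. After removing a null set from $\mathcal A_m$, we conclude that
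$$
|\hat b_\omega(t_m)-b_\omega|\le R/\sqrt m\qquad\text{on }\mathcal A_m\cap\mathcal G_m.\tag{18}
$$

Fix $v$ with $|v|=3R$, and write $\Theta_m=\Theta_{m,v/\sqrt m}$. Lévy's zero–one law gives $\mathbb P(\mathcal A_m\triangle\mathcal A)\to0$. For fixed $j$, the event $\mathcal A_j$ depends on finitely many variables with a joint density, so $\mathbb P(\mathcal A_j\triangle\Theta_m^{-1}\mathcal A_j)\to0$. This remains true if $j=j(m)$ tends to infinity slowly enough. Applying (S1) to $\mathcal A_{j(m)}\triangle\mathcal A_m$ now gives $\mathbb P(\mathcal A\triangle\Theta_m^{-1}\mathcal A_m)\to0$.

The event $\mathcal G_m$ is invariant under $\Theta_m$. For large $m$, some sample point and its image therefore both lie in $\mathcal A_m\cap\mathcal G_m$. They have the same estimate at $t_m$, while their biases differ by $3R/\sqrt m$. This contradicts (18). ∎

### H. Proof of Theorem 6.2

Write $\dot\beta=-\Pi y$ with $y=V^\top Sz$. Put $V_*=(\Upsilon-K)^{-1}$, $F=V_*^\top SV_*\succ0$ and $n_0=\lceil e^{1/\rho}\rceil$. As $\sigma\to0$, every fixed positive power of $n_0$ dominates every constant $C_\sigma$. Steps 1 and 2 apply to both filters.

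*Step 1: up to time $t_{n_0}$.* Let $q=x-V\beta$, and let $N$ be as in (13). Since $\Delta=NSz-V\dot\beta$ and $z=x+O(\sigma)$, equations (3) and (13) give $\dot q=(\Upsilon-NS)q+O(\rho^2)$. Thus, on $[0,\tau)$,
$$
|q|\le C(\sqrt\sigma e^{-ct}+\rho^2),\qquad |x|\le C(|\beta|+\sqrt\sigma).\tag{19}
$$
Also $V=V_*+O(e^{-ct}+\rho)$. Hence $y=F\beta+\varrho$, with $|\varrho|\le Ce^{-ct}(|\beta|+\sqrt\sigma)+C\rho^2$, and
$$
\tfrac d{dt}\,\beta^\top F\beta=-2(F\beta)^\top\Pi(F\beta+\varrho)\le\tfrac12\varrho^\top\Pi\varrho.
$$
Gronwall's inequality and (7) give $|\beta|^2\le C(\sigma+\rho^4\log(2+t))$. Up to $t_{n_0}$ this is at most $C\sigma$, so $\tau>t_{n_0}$.

*Step 2: the averaged update.* Let $\bar y(\beta)$ be the mean defined in case 2 of Lemma 5.2. For $\beta=0$ the frozen state $x$ is eventually $O(\sigma)$.

Now drive two frozen solutions with the same noise and with parameters that differ by $\tilde\beta$. Eventually their values of $z$ differ by $V_*\tilde\beta+O(\rho|\tilde\beta|)$, and their values of $V$ differ by $O(|\tilde\beta|)$. Each solution eventually has $V=V_*+O(\rho)$ and $z=O(\rho)$. Therefore, on $|\beta|\le\rho$,
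$$
|\bar y(0)|\le C\sigma,\qquad \operatorname{Lip}\big(\beta\mapsto\bar y(\beta)-t_1F\beta\big)\le C\rho.\tag{20}
$$

*Step 3: averaging the EqF.* Apply Lemma 5.3 at dyadic $n\ge n_0/2$ with $\Lambda=n^{1/50}$, and use Theorem 4.3. Except with probability $C_\sigma n_0^{-1/50}$, on every step $k\ge n_0$ before $\tau$,
$$
|\Pi|\le k^{-0.9},\qquad p\le k^{-1.9},\qquad|\Pi_{\omega\ell}|\le k^{-1.4}.
$$
By (12), the matrix $W=U\Pi_{\ell\ell}U^\top$ then satisfies $\dot W=O(k^{-1.4})$. The increment of $\beta_\omega$ over the step is $O(k^{-1.4})$. The $i$th component of the increment of $\beta_\ell$ is
$$
-\Big\langle W_k,\int_{t_k}^{t_{k+1}}U\,e_iy_\ell^\top\,U^\top dt\Big\rangle+O(k^{-1.4}),
$$
where $e_i$ is a basis vector of $\mathbb R^6$ and the bracket is the Frobenius product.

Split the representation $X\mapsto UXU^\top$ into its invariant part and the orthogonal complement. Applying the two cases of Lemma 5.2 gives
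$$
\beta_{k+1}=\beta_k-\big(0,\ \bar W_k\,\bar y_\ell(\beta_k)\big)+\chi_k.\tag{21}
$$
Here $\bar W_k$ is the average of the conjugates of $W_k$ over $\mathbf{SO}(3)$. It is symmetric, with $\bar W_k\succeq(c/k)I$ and $|\bar W_k|\le|\Pi_k|$.

The perturbation $\chi_k$ has three parts.

- The remainder terms are $O(C_\sigma k^{-1.4})$.
- The terms containing $\psi_k-\psi_{k+1}$ have partial sums $O(C_\sigma n^{-0.4})$ from index $n$ onward, by Abel summation.
- The martingale terms are $O(C_\sigma k^{-0.9})$, once they are stopped at the first index where $t_k\ge\tau$ or $|\Pi_k|>k^{-0.9}$. By Doob's inequality, their partial sums from $n$ exceed $n^{-1/4}/8$ with probability at most $C_\sigma n^{-0.3}$.

Take a union bound over dyadic multiples of $n_0$. With probability at least $1-\sigma$, all these estimates hold and
$$
\Big|\sum_{k=n}^j\chi_k\Big|\le n^{-1/4}\qquad\text{whenever }n_0\le n\le j\text{ and }t_{j+1}<\tau.\tag{22}
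$$

*Step 4: stability of (21).* Let $n_1=\sup\{n:t_n<\tau\}$ and $\beta_k^\circ=\beta_k+\sum_{k\le j<n_1}\chi_j$. The $\omega$-component of $\beta_k^\circ$ is constant and is $O(\sqrt\sigma)$. By (20) and the contraction principle, there is $\beta^*_\ell=O(\sqrt\sigma)$ with $\bar y_\ell(\beta_\omega^\circ,\beta_\ell^*)=0$.

Put $a_k=(\beta_k^\circ)_\ell-\beta_\ell^*$ and $F_1=t_1F_{\ell\ell}$. By (20)–(22),
$$
a_{k+1}=a_k-\bar W_k(F_1a_k+\varrho_k),\qquad|\varrho_k|\le C\rho|a_k|+Ck^{-1/4}.
$$
Let $\mathcal V_k=a_k^\top F_1a_k$. Since $\bar W_kF_1\bar W_k\preceq\bar W_k$,
$$
\begin{aligned}
\mathcal V_{k+1}&\le\mathcal V_k-(F_1a_k)^\top\bar W_kF_1a_k+\varrho_k^\top\bar W_k\varrho_k\\
&\le\big(1-c/k+C\rho^2|\Pi_k|\big)\mathcal V_k+Ck^{-1.4}.
\end{aligned}
$$
By (7), the product of these factors from $j$ to $n-1$ is at most
$$
(j/n)^c\,n^{C\rho^2}\le j^{C\rho^2}(j/n)^{c/2}.
$$
Moreover $n_0^{C\rho^2}\le2$. Hence $\mathcal V_n\le C\sigma$ for $n_0\le n\le n_1$, and $\mathcal V_n\to0$ if $n_1=\infty$. Between sampling times $\beta$ moves by $O(n_0^{-0.9})$. By (19), the error stays below $C\sqrt\sigma<\rho$. Thus $\tau=\infty$, which proves part 1.

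*Step 5: the imperfect IEKF.* Here $\Pi\asymp k^{-1}I$ and $\dot\Pi=O(k^{-2})$. Steps 3 and 4 apply to all nine components of $\beta$, with the trivial representation and $\bar W_k=\Pi_k$. With probability at least $1-\sigma$, we obtain $\tau=\infty$ and $\beta\to\beta^*$, the unique zero of $\bar y$ in $|\beta|\le\rho$.

Let $G$ be $\mathrm{diag}(-1,1,1)$ or $\mathrm{diag}(1,-1,1)$. The matrix $\mathbf G=\mathrm{diag}(-G,G,G)$ is an automorphism of $\mathfrak{se}_2(3)$. It commutes with $\Upsilon$, $P$ and $Q$, and hence with $K$. Acting on $\eta$ and $\mu$, it preserves the law of the noise. Thus $\bar y(\mathbf G\beta)=\mathbf G\bar y(\beta)$, and uniqueness gives $\mathbf G\beta^*=\beta^*$. The two choices of $G$ force $\beta_\omega^*=0$. ∎

### I. Proof of Theorem 7.1

*Step 1: a recursion for $p$.* Let $n\ge2$ be dyadic, with $t_n<\tau$. Choose $\varepsilon(t_n)=(q,\theta)$ with $\varepsilon^\top\tilde\Sigma^{-1}\varepsilon=1$ and $|\theta_\omega|^2\ge p(t_n)/3$. Extend it backward as in (11). By (10) and (11),
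$$
\dot\theta=D\theta+Zq,\qquad\int_0^{t_n}|q|^2+\sum_{k\le n}|\theta(t_k)|^2\le C.\tag{23}
$$
The derivative of $U\theta_\omega$ is $O(\rho|L_\omega||q|)$. By (4), this vector varies by at most $C\rho\sqrt{p(t_{n/2})}$ on $[t_{n/2},t_n]$. For small $\rho_0$ it follows that
$$
p(t_n)\le\tfrac18\,p(t_{n/2})+C\min_{n/2\le k\le n}|\theta_\omega(t_k)|^2.\tag{24}
$$
By (23), the minimum is at most $C/n$. Iterating (24) and then using (4) gives
$$
p(t)\le\frac{C}{1+t},\qquad\int_0^t|L|^2\le C(1+\sqrt t).\tag{25}
$$

*Step 2: the case $\lambda=1$.* Now $D=0$. Step 1 applies with $\theta$, $L$ and $\operatorname{tr}\Pi$ in place of $\theta_\omega$, $L_\omega$ and $p$. This gives $\Pi\preceq C(1+t)^{-1}I$.

For the lower bound, take a constant vector $\varepsilon=(0,\theta)$ and put $a=\mathbf C\tilde\Sigma^{-1}\varepsilon$. Then
$$
\tfrac d{dt}\,\varepsilon^\top\tilde\Sigma^{-1}\varepsilon=2a^\top B\theta-a^\top Pa\le C|\theta|^2.
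$$
Since $\theta^\top\Pi^{-1}\theta\le\varepsilon^\top\tilde\Sigma^{-1}\varepsilon$, part 2 follows.

*Step 3: spreading of the frozen path.* From now on $\kappa\ne0$. Run the frozen system for $d$ steps, with $d$ large, from a state in the set of Lemma 5.1. We claim that, with probability at least $\tfrac14$, the resulting $d+1$ points $h_k$ have inertia tensor at least $c_\sigma d^2I$.

Let $s=c\sigma d^{-1/2}$. Let $v_k$ be $s$ times the $j$th basis vector of $\mathbb R^3$ during the $j$th third of the run. Define modified noise values recursively by
$$
\Psi_k(\zeta_k^*;x_k,N_k^*)=\Psi_k(\zeta_k;x_k,N_k)+(0,0,U_k^\top v_k).
$$
Stars refer to the solution driven by $\zeta^*$ from the same initial state. By Lemma 5.1, in a suitable norm for $N$,
$$
|\zeta_k^*-\zeta_k|\le C\big(s+\rho|N_k^*-N_k|\big),\qquad
|N_{k+1}^*-N_{k+1}|\le(1-c)|N_k^*-N_k|+C|\zeta_k^*-\zeta_k|.
$$
By induction both differences are $O(s)$, so the recursion is solvable with $|\zeta_k^*|\le2\rho$. The two solutions have the same $x_k$ and $U_k$, and their paths $(h_k)_a$ differ by the partial sums of the $v_k$.

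Given the past, the map $\zeta_k\mapsto\zeta_k^*$ is a diffeomorphism within $O(s)$ of the identity in $C^1$, because $\Psi_k$ has bounded second derivatives. By (A2), the conditional law of $\zeta_k^*$ has Hellinger affinity at least $1-Cs^2/\sigma^2$ with the law of $\zeta_k$. The two sequences thus have affinity at least $(1-Cs^2/\sigma^2)^d$. If the constant in $s$ is small, their laws are within $\tfrac12$ in total variation.

Arrange each of the two paths, centered at its mean, as a matrix with three rows. Call these matrices $X$ and $X^*$, and let $\mathsf s_1\ge\mathsf s_2\ge\mathsf s_3$ denote singular values. The difference samples three mutually orthogonal segments of length comparable to $sd$. Weyl's inequality therefore gives
$$
\mathsf s_2(X)+\mathsf s_2(X^*)\ge\mathsf s_3(X^*-X)\ge csd^{3/2}=c_\sigma d.
$$
At least one term on the left is at least half this bound. By the total variation estimate, $\mathsf s_2(X)\ge c_\sigma d$ with probability at least $\tfrac14$. The least eigenvalue of the inertia tensor is at least $\mathsf s_2(X)^2$, which proves the claim.

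*Step 4: transfer to the filter.* Let $d=\lfloor n^{1/15}\rfloor$, and divide $[t_{n/2},t_n]$ into windows of $d$ steps, discarding the remainder. A window that starts at $t_i$ is called

- *quiet* if $\int|L|^2\le n^{-1/3}$ on it;
- *ready* if $t_i<\tau$ and $|\Sigma_{11}(t_i)-N_\infty|\le C_1\rho$;
- *spread* if it is ready and the frozen run from the actual state, with the actual noise, satisfies the conclusion of Step 3.

Suppose $\tau=\infty$. By (25), only $O(n^{5/6})=o(n/d)$ windows are not quiet.

The block $\Sigma_{11}$ obeys the autonomous Riccati equation with a forcing term $O(\rho+|L|)$. On bounded sets of positive semidefinite matrices, the unforced flow halves the distance to $N_\infty$ within a fixed time. Thus, for a suitable constant $C_1$ and large $n$, every window that follows a quiet one is ready.

Each window is spread or not ready with conditional probability at least $\tfrac14$. Azuma's inequality and the Borel–Cantelli lemma now apply. Almost surely on $\{\tau=\infty\}$, for all large dyadic $n$, at least $cn/d$ windows are both quiet and spread.

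On such a window, $\int|L|\le\gamma:=Cd^{1/2}n^{-1/6}$. By contraction, the actual and frozen values of $\beta$, $x$, $\Sigma_{11}$ and $\delta$ differ by $O(\gamma)$. The values of $U$ differ by $O(d\gamma)$, and those of $h$ by $O(d^2\gamma)=O(1)$. The actual path therefore also has inertia at least $c_\sigma d^2I$ on the window.

*Step 5: conclusion.* On such a window, variation of constants in (23) gives
$$
\theta(t_k)=\mathrm{Ad}_{H_k^{-1}H_i}\theta(t_i)+O\Big(d\int|L||q|\Big).
$$
The algebraic identity (15), applied to the window, yields
$$
c_\sigma d^2|\theta_\omega(t_i)|^2\le2\sum_{k=i}^{i+d}|\theta(t_k)|^2+Cd^3n^{-1/3}\int_{t_i}^{t_{i+d}}|q|^2.
$$
Sum over these windows, and use (23) and $d^3\le n^{1/3}$. The minimum in (24) is then at most $C_\sigma/(nd)\le C_\sigma n^{-16/15}$. Since $2^{16/15}<8$ and $p$ is nonincreasing, iteration gives $p(t)=O(t^{-16/15})$. Finite variation follows from (5). ∎

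### J. Proof of Corollary 7.2

Let $E_n$ be the event that the filter exists on $[0,t_n]$ and $|\beta_\omega(t_n)|\le n^{-0.52}$. Since $8/15>0.52$, Theorem 7.1 reduces the claim to $\mathbb P(E_n)\to0$.

Fix a unit vector $e$ and an integer $j_0$. For $j=1,\dots,j_0$, the preimages of $E_n$ under $\Theta_{n,\,3jn^{-0.52}e}$ are disjoint, because these maps move $b_\omega$ and leave the estimate unchanged. By (S2), each has probability $\mathbb P(E_n)+o(1)$. Hence $\limsup\mathbb P(E_n)\le1/j_0$, and $j_0$ is arbitrary. ∎
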